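# Eigenvectors and Finitely Well-Positioned Cones

Claude

*Autonomous unpublished manuscript*

We prove that every closed operator in a complex Hilbert space that preserves a nontrivial finitely well-positioned cone, convex or not, has an eigenvector. This property characterizes Hilbert spaces, up to isomorphism, among complex Banach spaces. In real reflexive spaces we prove a Krein-Rutman theorem for bounded operators that are strongly positive on a weakly closed cone of this kind. No compactness is required of the operators.

*Keywords:* Finitely well-positioned sets, plastering property, nonconvex cones, Krein-Rutman theorem, characterizations of Hilbert space

*2020 Mathematics Subject Classification:* 47B65, 46C15, 47A75, 52A07

## 1. Introduction

In infinite dimensional existence theorems, narrowness of the domain can often replace compactness of the data. Krasnoselskii [14] used this idea to find positive solutions and eigenvectors of operator equations. Adly, Ernst and Théra [1] used it in noncoercive convex optimization. Marinacci and Montrucchio [18] freed it from convexity, and showed that the resulting sets behave like finite dimensional ones in intersection and closed image theorems. Here we determine when they do so in the eigenvector problem.

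Let $V$ be a real Banach space, and for $x^*\in V^*$ consider the Bishop-Phelps cone $K_{x^*}=\{x:\langle x^*,x\rangle\ge\|x\|\}$. Subsets of such a cone are said to *allow plastering*, and their translates are called *well-positioned*. The next notion is taken from [18].

**Definition 1.1.** A set is finitely well-positioned when finitely many well-positioned sets cover it.

A bounded operator on a reflexive space that preserves a nontrivial closed convex cone allowing plastering has an eigenvector. Indeed, the cone has a weakly compact convex base, to which the Schauder-Tychonoff Theorem applies. In dual form this is a theorem of Krein (see [16] and [21]). For a finitely well-positioned cone the argument breaks down. The base need not have the fixed point property, and the convex hull of the cone need not be narrow.

It turns out that the answer depends on the geometry of the space. In a complex Hilbert space, any commuting family of closed operators that preserves a nontrivial finitely well-positioned cone has a common eigenvector. Moreover, the growth rate of each nonzero orbit in the cone is the modulus of an eigenvalue (Theorem 3.1). In every complex Banach space $V$ that is not isomorphic to a Hilbert space, the result fails for a single closed operator and a union of three well-positioned sets. It also fails for a bounded operator on $\ell_2(V)$, and on $V$ itself if $V$ has an unconditional basis (Theorem 4.1).

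The positive result has a consequence in which no cone appears. If a bounded operator $T$ on a complex Hilbert space has no eigenvalue, then for *every* $x\ne0$ the sequence $T^nx/\|T^nx\|$ has a weakly null subsequence (Theorem 6.1). This is classical for unitary operators. The Jacobs-de Leeuw-Glicksberg theory [5] treats unnormalized orbits of power bounded operators, and Müller and Tomilov [19] construct dense sets of vectors with related properties. Our statement restricts neither the vector nor the growth of the powers.

Earlier results on nonconvex invariant cones use additional structure. Those of Fan [8] and Naimark [20] concern cones like the nonnegative cone of a Pontryagin space, whose maximal subspaces are parametrized by a convex set. The theories of cones of rank $k$ in [15] and [10], and of complex cones in [24], assume finite dimension, compactness or uniform contraction, and then also yield a spectral gap. Closest to our Hilbert space argument is the passage from invariant measures to unimodular eigenvectors. It is due to Flytzanis [9] and was developed in [4], where type and cotype enter, and in [12]. We apply this idea to eigenmeasures of the action on directions, so that orbits may grow or decay.

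After some preliminaries, Section 3 deals with Hilbert spaces and Section 4 with the converse. Section 5 shows that reflexivity suffices when the cone is weakly closed and the operator is bounded and strongly positive. Section 6 gives applications to orbits, semigroups and minimization.

## 2. Notation and Preliminaries

Banach spaces are over $\mathbb K=\mathbb R$ or $\mathbb C$. In Definition 1.1 a complex space is regarded as a real one. We write $B_V$ and $S_V$ for the closed unit ball and the unit sphere, $\rightharpoonup$ for weak convergence, and $\overline C^w$ for the weak closure of $C$.

A *cone* is a nonempty set $K$ such that $tK\subseteq K$ for all $t\geq0$. It is *nontrivial* if $K\ne\{0\}$. A *closed operator* in $V$ is a linear map from a subspace $\operatorname{dom}T$, not necessarily dense, into $V$ whose graph is closed, and hence weakly closed. It *preserves* $K$ if $K\subseteq\operatorname{dom}T$ and $T(K)\subseteq K$. We set
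$$r(T,x)=\limsup_n\|T^nx\|^{1/n},$$
and $r(T)=\lim_n\|T^n\|^{1/n}$ when $T$ is bounded.

Let $|\cdot|$ be the Euclidean norm. A bounded linear map $Q:V\to\mathbb K^d$ defines the weakly closed cone
$$K_Q=\{x\in V:\|x\|\le|Qx|\}.$$
The first lemma is essentially contained in [18, Section 3].

**Lemma 2.1.** *For a cone $K$ the following properties are equivalent:*

(i) *$K$ is finitely well-positioned;*

(ii) *$0\notin\overline{K\cap S_V}^w$;*

(iii) *$K\subseteq K_Q$ for some $Q$.*

**Proof.** Let $K\subseteq\bigcup_{i=1}^m(x_i+K_{x_i^*})$ and $x\in K$. One of these sets contains $nx$ for infinitely many $n$, and then $x\in K_{x_i^*}$. So (i) implies (ii). Under (ii) there is a $Q$ with $|Qx|\ge1$ on $K\cap S_V$, which gives (iii). Finally, $|Qx|$ is at most $\sqrt{2d}$ times the largest of the real and imaginary parts of the coordinates of $\pm Qx$. Hence (iii) implies (i). □

**Lemma 2.2.** *Let $V$ be reflexive, and let a closed operator $T$ preserve a cone $K\subseteq K_Q$. Then $T$ preserves $\overline K^w$, is weakly continuous on it, and satisfies $\|Tx\|\le c\|x\|$ there for some $c$.*

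**Proof.** If no such bound holds on $K$, there are $x_n\in K$ with $x_n\to0$ and $|QTx_n|=1$. Since $\|Tx_n\|\le1$, the sequence $Tx_n$ has a weak cluster point $w$, and $|Qw|=1$. But $(0,w)$ lies in the graph of $T$, a contradiction.

Let $x_\alpha\rightharpoonup x$ be a net in $K$. It is eventually bounded because $Qx_\alpha$ converges, and so is $Tx_\alpha$. For each weak cluster point $w$ of $Tx_\alpha$, the pair $(x,w)$ lies in the graph. Thus $x\in\operatorname{dom}T$ and $Tx_\alpha\rightharpoonup Tx\in\overline K^w$. It remains to apply both arguments to the cone $\overline K^w\subseteq K_Q$. □

When $V$ is reflexive and $K\subseteq K_Q$ is a nontrivial weakly closed cone, we set
$$\Omega=\{x\in K:|Qx|=1\}.$$
This is a weakly compact subset of $B_V$ that generates $K$. It always carries the weak topology.

## 3. Hilbert Spaces

**Theorem 3.1.** *Let $K\subseteq K_Q$ be a nontrivial cone in a complex Hilbert space $H$. Let $\mathcal T$ be a family of closed operators that preserve $K$ and commute on $K$. Fix $T_0\in\mathcal T$ and $0\neq x_0\in K$. There are numbers $r_T\ge0$, with $r_{T_0}=r(T_0,x_0)$, such that the set*
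$$Z=\{z\ne0:\text{ for each }T\in\mathcal T,\ Tz=\lambda_Tz\text{ for some }\lambda_T\text{ with }|\lambda_T|=r_T\}$$
*has the following properties:*

(i) *$Z\cap K_Q\neq\emptyset$;*

(ii) *$\overline K^w$ contains a nonzero vector of $\overline{\operatorname{span}}\,Z$.*

By Lemma 2.2, the operators preserve $\overline K^w$ and commute on it. We may therefore assume that $K$ is weakly closed. The proof is divided into four lemmas. The first three hold in any complex reflexive space $V$.

Let $\mathcal C_p$, for $p=1,2$, be the space of weakly continuous complex functions on $K$ that are positively homogeneous of degree $p$. Restriction identifies $\mathcal C_p$ with $C(\Omega)$. By Lemma 2.2, $g\mapsto g\circ T$ maps $\mathcal C_p$ into itself. A Radon probability measure $\mu$ on $\Omega$ is an *eigenmeasure of $T$ with rate $r\geq 0$* if
$$\int g\circ T\,d\mu=r^2\int g\,d\mu\qquad\text{for all }g\in\mathcal C_2. \tag{1}$$
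The weights in the next proof are in the spirit of Patterson [22].

**Lemma 3.2.** *Let $T\in\mathcal T$ and $0\ne x\in K$. Then $T$ has an eigenmeasure with rate $r=r(T,x)$. If $T^nx\ne0$ for all $n$, it can be taken with support in the set of weak cluster points of the sequence $\omega_n=T^nx/|QT^nx|$.*

**Proof.** If the orbit reaches $0$, take the Dirac measure at its last nonzero term, normalized. Assume that it does not. If $r=0$, then $\liminf_n|QT\omega_n|=0$. Some cluster point $w$ of $\omega_n$ then satisfies $Tw=0$, and we take $\delta_w$.

Let $r>0$, and note that $r<\infty$ by Lemma 2.2. The numbers $a_n=r^{-2n}|QT^nx|^2$ satisfy $\limsup_n a_n^{1/n}=1$. Given $\varepsilon>0$, choose $m\ge\varepsilon^{-2}$ with $a_m\ge e^{-\varepsilon m/2}$, and set
$$w_n=e^{-\varepsilon|n-m|},\qquad s=\sum_{n\ge0}w_na_n<\infty,\qquad \mu_\varepsilon=\frac1s\sum_{n\ge0}w_na_n\delta_{\omega_n}.$$
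Since $s\ge a_m$, for each fixed $n$ we have
$$w_na_n/s\le a_ne^{\varepsilon n-1/(2\varepsilon)}\to0\qquad\text{as }\varepsilon\to0. \tag{2}$$
For $g\in\mathcal C_2$ we have $a_ng(T\omega_n)=r^2a_{n+1}g(\omega_{n+1})$. As $|w_{n-1}-w_n|\le(e^\varepsilon-1)w_n$, it follows that
$$\Big|\int g\circ T\,d\mu_\varepsilon-r^2\int g\,d\mu_\varepsilon\Big|\le r^2\Big(e^\varepsilon-1+\frac{w_0a_0}{s}\Big)\max_\Omega|g|.$$
Hence any weak$^*$ cluster point of $\mu_\varepsilon$ as $\varepsilon\to0$ satisfies (1). By (2), it gives full mass to the weak closure of every tail of the sequence $\omega_n$. □

**Lemma 3.3.** *The operators of $\mathcal T$ have a common eigenmeasure, with rates $r_T$ such that $r_{T_0}=r(T_0,x_0)$.*

**Proof.** Let $L_T$ be the adjoint of the map $g\mapsto g\circ T$ on $\mathcal C_2$. The operators $L_T$ act on measures, and they are positive, weak$^*$ continuous and commuting. Call a set $\mathcal M$ of probability measures *stable* if it is nonempty, convex, weak$^*$ compact, and $L_T\mathcal M\subseteq\mathbb R_+\mathcal M$ for all $T$.

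The eigenmeasures of $T_0$ with rate $r(T_0,x_0)$ form a stable set. By Zorn's Lemma it contains a minimal stable set $\mathcal M$. Fix $T$. Either $L_T$ annihilates some element of $\mathcal M$, or the map $\mu\mapsto L_T\mu/(L_T\mu)(\Omega)$ has a fixed point in $\mathcal M$ by the Schauder-Tychonoff Theorem. In both cases $\{\mu\in\mathcal M:L_T\mu=r_T^2\mu\}$ is nonempty for some $r_T\ge0$. This set is stable, so it equals $\mathcal M$. □

Fix any common eigenmeasure $\mu$, with rates $r_T$. Define $A:L^2(\mu)\to V$ by the weak integral $Ag=\int g(x)\,x\,d\mu(x)$.

**Lemma 3.4.** *Let $\mathcal F\subseteq\mathcal T$ be finite. There are a Hilbert space $G\supseteq L^2(\mu)$ and commuting unitary operators $U_T$ on $G$ such that*
$$TB=r_TBU_T\qquad\text{for all }T\in\mathcal F, \tag{3}$$
*where $B=AP$ and $P$ is the orthogonal projection onto $L^2(\mu)$.*

**Proof.** If $r_T>0$, then by (1) the map $g\mapsto r_T^{-1}g\circ T$ on $\mathcal C_1$ extends to an isometry $J_T$ of $L^2(\mu)$. If $r_T=0$, set $J_T=I$. These isometries commute, and in both cases $g\circ T=r_TJ_Tg$ in $L^2(\mu)$ for $g\in\mathcal C_1$.

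Let $g\in L^2(\mu)$. Every functional that annihilates the graph of $T$ also annihilates the pair $\big(Ag,\int g(x)\,Tx\,d\mu\big)$, so this pair lies in the graph. For $x^*\in V^*$ put $\varphi(x)=\overline{\langle x^*,x\rangle}$. Then
$$\langle x^*,TAg\rangle=(g,\varphi\circ T)_{L^2}=r_T(J_T^*g,\varphi)_{L^2}=r_T\langle x^*,AJ_T^*g\rangle .$$
Thus $TA=r_TAJ_T^*$.

By Itô's theorem [25, Proposition I.6.2], finitely many commuting isometries extend to commuting unitary operators on a larger Hilbert space $G$. Let $U_T$ be the adjoint of the extension of $J_T$. Then $PU_T=J_T^*P$, and (3) follows. □

The Hilbert structure is used only in the last lemma. The set $Z$ is now defined by the rates of $\mu$.

**Lemma 3.5.** *Let $V=H$. If $R:H\to\mathbb C^m$ is bounded and linear with $\int|Rx|^2d\mu=1$, then $Z\cap K_R\ne\emptyset$. Moreover, $\operatorname{supp}\mu\subseteq\overline{\operatorname{span}}\,Z$.*

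**Proof.** Fix a finite $\mathcal F\subseteq\mathcal T$ and $\eta>0$, and apply Lemma 3.4. Write $\|\cdot\|_2$ for the Hilbert-Schmidt norm. Since $A^*h$ is the function $x\mapsto(h,x)$ and $\Omega\subseteq B_H$, Bessel's inequality gives $\|B\|_2\le1$. Similarly, $\|RB\|_2^2=\int|Rx|^2d\mu=1$.

By the spectral theorem, there are finitely many mutually orthogonal projections $E_a$, with sum $I$ and commuting with the $U_T$, and unimodular numbers $\zeta_{T,a}$, such that $\|(U_T-\zeta_{T,a})E_a\|\le\eta$. Take an orthonormal basis $\{e_i\}$ of $G$ with each $e_i$ in the range of some $E_{a(i)}$. Put $z_i=Be_i$ and $\lambda_{T,i}=r_T\zeta_{T,a(i)}$. By (3),
$$\sum_i\|Tz_i-\lambda_{T,i}z_i\|^2=r_T^2\sum_a\|BE_a(U_T-\zeta_{T,a})E_a\|_2^2\le r_T^2\eta^2 .$$
Setting $\rho=\sum_{T\in\mathcal F}r_T^2$, we obtain
$$\sum_i\Big(\|z_i\|^2+\frac1\eta\sum_{T\in\mathcal F}\|Tz_i-\lambda_{T,i}z_i\|^2\Big)\le(1+\rho\eta)\sum_i|Rz_i|^2 .$$
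The same inequality must hold between the $i$-th terms for some $i$ with $Rz_i\ne0$.

Normalize this vector and take $\eta$ small. For each pair $(\mathcal F,\varepsilon)$ with $\varepsilon>0$ we get a vector $z$ and scalars $\lambda_T$, with $|\lambda_T|=r_T$, such that
$$|Rz|=1,\qquad\|z\|\le1+\varepsilon,\qquad\|Tz-\lambda_Tz\|\le\varepsilon\quad(T\in\mathcal F).$$
Let $\mathcal F$ increase and $\varepsilon\to0$. Along a subnet the vectors converge weakly and each $\lambda_T$ converges. As the graphs are weakly closed, the limit lies in $Z\cap K_R$.

Finally, let $h\perp Z$. If $\int|(x,h)|^2d\mu>0$, the first part applied to a multiple of $(\cdot,h)$ gives $z\in Z$ with $(z,h)\neq0$, which is absurd. By continuity, $(x,h)=0$ on $\operatorname{supp}\mu$. □

**Proof of Theorem 3.1.** Take $\mu$ from Lemma 3.3 and apply Lemma 3.5 with $R=Q$. This gives (i), and any point of $\operatorname{supp}\mu$ serves for (ii). □

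**Example 3.6.** The closure of the span is needed in (ii). Let $T$ be a diagonal unitary operator on $\ell_2$ with distinct eigenvalues. It preserves the weakly closed, finitely well-positioned cone $K=\{x:|x_n|=2^{-n}|x_0|\text{ for all }n\}$. No nonzero vector of $K$ lies in a finite dimensional invariant subspace. □

## 4. The Converse

**Theorem 4.1.** *For a complex Banach space $V$ the following properties are equivalent:*

(i) *$V$ is isomorphic to a Hilbert space;*

(ii) *every closed operator in $V$ that preserves a nontrivial finitely well-positioned cone has an eigenvalue;*

(iii) *every bounded operator on $\ell_2(V)$ that preserves such a cone has an eigenvalue.*

*If $V$ has an unconditional basis, they are also equivalent to:*

(iv) *every bounded operator on $V$ that preserves such a cone has an eigenvalue.*

*When (i) fails, the cones in the counterexamples can be generated by a norm compact set and covered by three Bishop-Phelps cones.*

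In particular, for $1<p<\infty$ the complex spaces $\ell_p$ and $L^p[0,1]$ satisfy (iv) only when $p=2$.

We use three classical results. The letter $\kappa$ denotes absolute constants, and $\hat y(k)$ denotes Fourier coefficients with respect to normalized measure on $\mathbb R/2\pi\mathbb Z$.

**(A)** (Kwapień [17]; see also [2, Section 7.4].) A space with Gaussian type 2 constant $\tau$ and Gaussian cotype 2 constant $c$ is $\kappa\tau c$-isomorphic to a Hilbert space.

**(B)** (de Leeuw, Kahane and Katznelson [6].) For each $b\in\ell_2(\mathbb Z)$ there is a continuous scalar function $g$ with $|\hat g(k)|\ge|b_k|$ for all $k$ and $\sup|g|\le\kappa\|b\|_2$.

**(C)** (Kahane [13].) There are polynomials $p_N(t)=\sum_{k=1}^Nc_{k,N}e^{ikt}$, with $|c_{k,N}|=1$, such that $N^{-1/2}|p_N|\to1$ uniformly as $N\to\infty$.

Call a finite dimensional normed space $E$ *$\varepsilon$-flat* if, for all large $N$, there is an $E$-valued trigonometric polynomial $y$ with
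$$\sup_t\|y(t)\|\le\varepsilon\qquad\text{and}\qquad\|\hat y(k)\|\ge N^{-1/2}\quad(1\le k\le N). \tag{4}$$
By Parseval's identity, no Euclidean space is $\varepsilon$-flat for $\varepsilon<1$.

**Lemma 4.2.** *A complex Banach space $Y$ that is not isomorphic to a Hilbert space has an $\varepsilon$-flat subspace for every $\varepsilon>0$.*

**Proof.** Fix $\theta\in(0,1)$. We claim that there is a finite dimensional $E\subseteq Y$ with the following property. For all large $N$ there is a measurable $E$-valued function $w$ with $\sup\|w\|\le\theta$, such that $\|\hat w(k)\|\ge\frac12N^{-1/2}$ for all but at most $\theta^2N$ indices $k\in\{1,\dots,N\}$.

Consider nonzero $x_1,\dots,x_m\in Y$ with $\sum\|x_i\|^2=1$. Set $G=\sum\gamma_ix_i$ and $\sigma^2=\mathbb E\|G\|^2$, where the $\gamma_i$ are independent standard complex Gaussian variables. For each $N$, form a list $u_1,\dots,u_N$ by repeating each $x_i/\|x_i\|$ exactly $N_i$ times, where $N_i/N\to\|x_i\|^2$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on the unit circle. By the central limit theorem,
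$$G_N=N^{-1/2}\sum_l\xi_lu_l$$
converges in law to $G$. The moments of $\|G_N\|$ also converge, since each of them is bounded in $N$ by Khintchine's inequality.

*Case 1: $Y$ does not have type 2.* Then $\sigma$ can be made arbitrarily large. The variable $\|G\|$ is a 1-Lipschitz function of $(\gamma_i)$, so its variance is at most 1. We can thus choose the $x_i$ so that $\Pr(\|G\|\le1/\theta)<\theta^2$. The same inequality holds for $G_N$ when $N$ is large.

Let $E=\operatorname{span}\{x_i\}$ and $p=\lceil N/2\rceil$, and define
$$w(t)=\theta e^{ipt}\xi_lu_l\qquad\text{for }2\pi(l-1)/N\le t<2\pi l/N .$$
For $1\le k\le N$ we have $|k-p|\le N/2$. The mean values of $e^{i(p-k)t}$ on these arcs therefore have a common modulus $c_k\ge2/\pi$. Hence $\hat w(k)$ has the law of $\theta c_kN^{-1/2}G_N$. The expected number of exceptional indices is less than $\theta^2N$, so some realization proves the claim.

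*Case 2: $Y$ has type 2, with constant $\tau$.* By (A), it has finite dimensional subspaces $E$ with arbitrarily large cotype 2 constant $c$. Choose $x_i\in E$ with $\sigma\le2/c$, and let
$$v(t)=N^{-1/2}\sum_{k=1}^N\xi_ku_ke^{ikt}.$$
By the equivalence of Gaussian moments, $\mathbb E\int\|v\|^4=\mathbb E\|G_N\|^4\to\mathbb E\|G\|^4\le\kappa\sigma^4$. So for large $N$ some realization satisfies $\int\|v\|^4\le\kappa c^{-4}$.

Let $w=v$ where $\|v\|\le\theta$, and $w=0$ elsewhere. By (A) and Parseval's identity,
$$\sum_k\|\hat v(k)-\hat w(k)\|^2\le\kappa\tau^2c^2\int\|v-w\|^2\le\frac{\kappa\tau^2c^2}{\theta^2}\int\|v\|^4\le\frac{\kappa\tau^2}{\theta^2c^2}.$$
Choose $E$ so that the last quantity is at most $\theta^2/4$. Each exceptional index contributes at least $1/(4N)$ to the sum. This proves the claim.

By (B), there is a scalar function $g$ with $\sup|g|\le\kappa\theta$ and $|\hat g(k)|\ge N^{-1/2}$ at the exceptional indices. Fix a unit vector $u\in Y$ at distance 1 from $E$. Then $\|x+su\|\ge\max\{|s|,\|x\|/2\}$ for $x\in E$ and $s\in\mathbb C$. So the coefficients of $w+gu$ with indices $1,\dots,N$ all have norm at least $\frac14N^{-1/2}$.

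Let $y$ be 8 times the Fejér mean of order $2N$ of $w+gu$. It satisfies (4) with $\varepsilon=8(1+\kappa)\theta$. Its values lie in $E+\mathbb Cu$, which does not depend on $N$. □

We now split each eigenvalue of a finite matrix into many close ones, and repeat. One orbit stays away from a fixed hyperplane, while the eigenvectors move into new coordinates. The use of ever slower rotations recalls the method of Anosov and Katok [3].

**Proof of Theorem 4.1.** By Lemma 2.1, finite well-positionedness of cones is invariant under isomorphisms. Hence Theorem 3.1 shows that (i) implies the other properties. Suppose that (i) fails. It then fails for all closed subspaces of finite codimension.

*Step 1: blocks.* We construct finite dimensional subspaces $F_0\subset F_1\subset\cdots$ of a space $W$. The line $F_0$ is the first *block*, and $F_j$ is the direct sum of $F_{j-1}$ and finitely many new blocks. There are three settings, corresponding to (ii), (iii) and (iv).

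(a) $W=V$. Once $F_j$ is known, choose finitely many norm one functionals whose largest modulus at each $u\in F_j$ is at least $\|u\|/2$. All later blocks are taken in their common kernel.

(b) $W=\ell_2(V)$. Each block lies in its own coordinate copy of $V$.

(c) $W=V$ has an unconditional basis. The blocks are spanned by disjoint finite sets of basis vectors, and each $F_j$ is spanned by an initial segment of the basis.

In each setting, Lemma 4.2 lets us choose at a given stage any finite number of $\varepsilon$-flat blocks. We may afterwards enlarge them, to dimensions as large as we wish. In (c), apply the lemma to a tail of the basis, and then use a basis projection that is almost isometric on the subspace obtained. The initial segment is filled in during the enlargement.

Let $X$ be the closure of $\bigcup_jF_j$. The projections $P_j:X\to F_j$ along the later blocks satisfy $\|P_j\|\le b$, where $b$ is known in advance. Consequently $P_jx\to x$ for all $x\in X$.

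*Step 2: induction.* Each $F_j$ will have a basis $\mathcal B_j$ and an operator $T_j$ such that $T_jv=\lambda(v)v$ for $v\in\mathcal B_j$, with distinct unimodular numbers $\lambda(v)$. We also construct constants $1=L_0\le L_1\le\cdots$. Start with $\mathcal B_0=\{v_0\}$, where $\|v_0\|=1$, and $T_0=I$.

Let $j\ge1$. Take $\varepsilon>0$ with $3\varepsilon\sum_{v\in\mathcal B_{j-1}}\|v\|<2^{-j}$, and choose an $\varepsilon$-flat block $E_v$ for each $v\in\mathcal B_{j-1}$. Take $N$ so large that (4) can be satisfied in all these blocks and that, by (C), the polynomial
$$\alpha_j(t)=p_N(t)/p_N(0)=\sum_ka_ke^{ikt}$$
satisfies $\big|\log|\alpha_j|\big|\le2^{-j}$. Then $0<|a_k|<2N^{-1/2}$ for $1\le k\le N$, and $a_k=0$ otherwise. Multiplying the polynomials in (4) by $3\|v\|$, we get $E_v$-valued polynomials $y_v$ with
$$\sum_v\sup_t\|y_v(t)\|<2^{-j},\qquad\|\hat y_v(k)\|>|a_k|\,\|v\|\quad(1\le k\le N). \tag{5}$$

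Enlarge $E_v$ so that some set $I_v$ of exactly $1+\dim E_v$ integers contains $\{1,\dots,N\}$ and the spectrum of $y_v$. The determinant of the vectors
$$v^{(k)}=a_kv+\hat y_v(k)\in\mathbb Cv\oplus E_v\qquad(k\in I_v)$$
is a polynomial in the coefficients $\hat y_v(k)$. It does not vanish identically, because $a_1\ne0$. After a small perturbation of these coefficients, (5) still holds and the vectors are independent.

Let $F_j=F_{j-1}\oplus\bigoplus_vE_v$, and let $\mathcal B_j$ consist of all the $v^{(k)}$. By (5),
$$\|P_{j-1}u\|\le\|u-P_{j-1}u\|\qquad\text{for all }u\in\mathcal B_j. \tag{6}$$
Define $T_j$ by $\lambda(v^{(k)})=\lambda(v)e^{ik\delta_j}$, where $\delta_j>0$ remains to be chosen.

Let $D$ act as the identity on $F_0$ and as multiplication by $\lambda(v)$ on each block $E_v$. On $F_j$ set
$$R_j=T_j-T_{j-1}P_{j-1}-D(I-P_{j-1}).$$
Then $R_jv^{(k)}=\lambda(v)(e^{ik\delta_j}-1)v^{(k)}$, so $R_j\to0$ as $\delta_j\to0$. Choose $\delta_j$ so small that the eigenvalues of $T_j$ are distinct and
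$$\|R_j\|_{\rm nuc}\le\frac{2^{-j}}{bL_{j-1}},\qquad|\alpha_j(n\delta_j)-1|\le2^{-j}|n|\quad(n\in\mathbb Z), \tag{7}$$
where $\|\cdot\|_{\rm nuc}$ is the nuclear norm.

Given $u\in F_j$ and $\lambda\in\mathbb C$, consider the component of $u$ along a vector of $\mathcal B_j$ whose eigenvalue is nearest to $\lambda$. As the eigenvalues are distinct, it differs from $u$ by at most a constant times $\|(T_j-\lambda)u\|$, uniformly in $u$ and $\lambda$. By (6), there is $L_j\ge L_{j-1}$ such that
$$\|P_{j-1}u\|\le\|u-P_{j-1}u\|+L_j\|(T_j-\lambda)u\|\qquad(u\in F_j,\ \lambda\in\mathbb C). \tag{8}$$
This completes the induction.

*Step 3: the operator.* Extend $D$ to the closed operator in $X$ with graph
$$\{(x,x')\in X\times X:P_jx'=DP_jx\text{ for all }j\}.$$
In settings (b) and (c) it is bounded on all of $X$, by unconditionality. By (7), $R=\sum_{l\ge1}R_lP_l$ is a nuclear operator on $X$, and its tails $R^{(j)}=\sum_{l>j}R_lP_l$ satisfy $L_j\|R^{(j)}\|\le2^{-j}$. The operator $T=D+R$ is closed. By induction, $T_j=D+\sum_{l\le j}R_lP_l$ on $F_j$.

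Suppose that $Tz=\lambda z$. Then $(T_j-\lambda)P_jz=-P_jR^{(j)}z$, and (8) gives
$$\|P_{j-1}z\|\le\|P_jz-P_{j-1}z\|+b2^{-j}\|z\|\to0 .$$
So $z=0$, and $T$ has no eigenvalue.

*Step 4: the cone.* For $n\in\mathbb Z$ put $x_j(n)=\sum_{v\in\mathcal B_j}\lambda(v)^nv$. Then $T_jx_j(n)=x_j(n+1)$ and
$$x_j(n)=\alpha_j(n\delta_j)\,x_{j-1}(n)+h_j(n),\qquad h_j(n)=\sum_{v\in\mathcal B_{j-1}}\lambda(v)^ny_v(n\delta_j).$$
Set $h_0(n)=v_0$, so that $\|h_j(n)\|\le2^{-j}$ for all $j\geq 0$. By (7), the products $\beta_l(n)=\prod_{j>l}\alpha_j(n\delta_j)$ converge. Their partial products have moduli in $[1/3,3]$. Therefore
$$x_j(n)\to x(n)=\sum_{l\ge0}\beta_l(n)h_l(n).$$
Also, $Tx_j(n)=x_j(n+1)+R^{(j)}x_j(n)\to x(n+1)$. Since $T$ is closed, $Tx(n)=x(n+1)$.

The series converges uniformly in $n$, and its $l$-th term ranges over a bounded subset of $F_l$. Hence the closure $\Gamma$ of $\{x(n):n\in\mathbb Z\}$ is norm compact. By closedness, $T$ maps $\Gamma$ into itself.

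Choose $f\in W^*$ with $P_0x=f(x)v_0$ on $X$. On $\Gamma$ we have $\|x\|\le6$ and $|f(x)|\ge1/3$. Thus
$$\|x\|\le18|f(x)|\le36\max_{\zeta^3=1}\operatorname{Re}(\zeta f(x)).$$
The cone generated by $\Gamma$ is nontrivial, preserved by $T$, and covered by three Bishop-Phelps cones. Settings (a) and (c) now show that (ii) and (iv) fail.

*Step 5: failure of (iii).* In setting (b), $T$ extends to a bounded operator on $W$. Indeed, $D$ extends as a scalar on each coordinate, and the nuclear operator $R$ extends by the Hahn-Banach Theorem. There is also a bounded operator $S$ on $W$ with kernel $X$. On each coordinate, take a norm one multiple of a projection whose kernel is the block in that coordinate, or the identity if there is no block.

For $c>\|T\|$, define an operator on $\ell_2(W)\cong\ell_2(V)$ by
$$T'(w_0,w_1,w_2,\dots)=(Tw_0,Sw_0,cw_1,cw_2,\dots).$$
It preserves our cone, placed in the first coordinate. Suppose that $T'w=\lambda w$. If $|\lambda|\ge c$, then $w_0=0$, and successively all the $w_i$ vanish. If $|\lambda|<c$, then $\|w_i\|\le\|w_{i+1}\|$ for $i\ge1$, so these terms vanish. Hence $Sw_0=0$, and $w_0=0$ by Step 3. So $T'$ has no eigenvalue. □

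**Example 4.3.** Without some hypothesis on $V$, (iv) does not imply (i). The complex space of Gowers and Maurey [11] is reflexive and not isomorphic to a Hilbert space, and all its bounded operators have countable spectrum. Let such an operator $T$ preserve a nontrivial finitely well-positioned cone.

Lemmas 3.2 and 3.4 give $B\ne0$ with $TB=rBU$, where $U$ is unitary. If $r=0$, then $0$ is an eigenvalue. Otherwise, let $E$ be the spectral measure of $U$. Operators with disjoint spectra have no nonzero intertwiner [23], so $BE(\Delta)=0$ for every closed set $\Delta$ that misses the spectrum of $T/r$. This spectrum is countable, so $BE(\{\zeta\})\ne0$ for some $\zeta$. Then $r\zeta$ is an eigenvalue of $T$. □

## 5. Strongly Positive Operators

In this section the scalars are real. A bounded operator $T$ is *strongly positive* on $K$ if it maps $K\setminus\{0\}$ into the norm interior $\operatorname{int}K$. As in [15], the *rank* of $K$ is the largest dimension of a linear subspace contained in $K$. It is finite when $K\subseteq K_Q$, because $Q$ is injective on such subspaces.

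**Theorem 5.1.** *Let $K$ be a nontrivial, weakly closed, finitely well-positioned cone of rank $k$ in a real reflexive space $V$. Let $T$ be strongly positive on $K$.*

(i) *If $k=0$, then $Tu=r(T)u$ for some nonzero $u\in\operatorname{int}K$.*

(ii) *If $k\ge1$, then $K$ contains a $k$-dimensional invariant subspace on which $T$ has spectral radius $r(T)$.*

If $K=V$, then $V$ is finite dimensional and there is nothing to prove. So let $K\ne V$ and $K\subseteq K_Q$. Then $0\notin\operatorname{int}K$, and no power of $T$ annihilates a nonzero vector of $K$. Write $r=r(T)$ and $S_n=T^n/\|T^n\|$. Limits of vectors along an ultrafilter $\mathcal U$ are weak limits.

**Lemma 5.2.** *There are a free ultrafilter $\mathcal U$ on $\mathbb N$ and a nonzero finite dimensional invariant subspace $M$ such that:*

(a) *$r(T|_M)=r$;*

(b) *either $M\subseteq K$, or $M$ is a line that meets $\operatorname{int}K$;*

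(c) *$\lim_{\mathcal U}S_nx\in M$ for all $x\in V$, and each point of $M$ equals $\lim_{\mathcal U}S_nb_n$ for some bounded sequence $\{b_n\}$.*

**Proof.** Choose $e$ with $e+B_V\subseteq K$. For $b\in B_V$ we have $\|T^nb\|\le|QT^n(e+b)|+|QT^ne|$. So there is a constant $C$ with $\|T^n\|\le C\|QT^n\|$ for all $n$.

For a free ultrafilter $\mathcal U$, consider the invariant subspace
$$M_{\mathcal U}=\{\lim\nolimits_{\mathcal U}S_nb_n:\{b_n\}\text{ bounded}\}.$$
Given $m\ge0$, choose $b_n\in B_V$ at which $QT^{m+n}$ attains its norm. This gives $u\in M_{\mathcal U}\cap B_V$ with
$$C|QT^mu|\ge\lim\nolimits_{\mathcal U}\|T^{m+n}\|/\|T^n\|. \tag{9}$$
Taking $m=0$, we see that $M_{\mathcal U}\ne\{0\}$.

Suppose that $\lim_{\mathcal U}S_nx=0$ for some nonzero $x\in K$. If $\{b_n\}$ is bounded, then for large $t$ we have $tTx+b_n\in K$ for all $n$. Applying $S_n$ and passing to the limit gives $M_{\mathcal U}\subseteq K$. In this situation $M=M_{\mathcal U}$ is finite dimensional and satisfies (b) and (c). We distinguish three cases.

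*Case 1: $r(T,x)<r$ for some nonzero $x\in K$.* Then $S_nx\to0$. Take $0<s_i<r$ with $s_i\to r$, and let $n_i$ minimize $s_i^{-n}\|T^n\|$ over $n\ge i$. Thus $\|T^{m+n_i}\|\ge s_i^m\|T^{n_i}\|$ for all $m$. Let $\mathcal U$ be the image of a free ultrafilter under $i\mapsto n_i$, and let $M=M_{\mathcal U}$. By (9), $C\|Q\|\,\|T^m|_M\|\ge r^m$, which gives (a).

*Case 2: Case 1 fails, and $\inf_n\|S_nx\|=0$ for some nonzero $x\in K$.* Take a free $\mathcal U$ with $\lim_{\mathcal U}S_nx=0$, and let $M=M_{\mathcal U}$. Since $M\subseteq K$, (a) holds.

*Case 3: $\varphi(x)=\inf_n|QS_nx|>0$ for all $x\in\Omega$.* The map $\psi(x)=Tx/|QTx|$ is continuous on $\Omega$. Let $\Omega_0$ be a minimal nonempty closed $\psi$-invariant set. The sets $\{\varphi\ge1/i\}$ are closed, so by Baire's Theorem $\varphi$ is bounded away from zero on a nonempty relatively open set $O\subseteq\Omega_0$.

By minimality and compactness, there is $p$ such that each $x\in\Omega_0$ has $\psi^i(x)\in O$ for some $i\le p$. Moreover,
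$$\|S_n\psi^i(x)\|\le\|T^i\|\,\|S_nx\|/|QT^ix|,$$
and $|QT^ix|$ is bounded away from zero on $\Omega$ for each $i$. Hence there is $c>0$ such that $\|T^nx\|\ge c\|T^n\|\,\|x\|$ for all $n$ and all $x$ in the invariant cone generated by $\Omega_0$. Applying this twice gives $\|T^{m+n}\|\ge c^2\|T^m\|\,\|T^n\|$. By iteration,
$$0<c^2\|T^n\|\le r^n\le\|T^n\|. \tag{10}$$

Thus $T/r$ is power bounded. The cluster points of its powers in the weak operator topology form a compact semigroup with separately continuous multiplication. Every such semigroup contains an idempotent [7], say $P=\lim_{\mathcal U}(T/r)^n$. Put $P'=\lim_{\mathcal U}(T/r)^{n-1}$ and $M=P(V)$. Both $P$ and $P'$ preserve $K$, and $TP'=rP$. Since $\varphi>0$, (10) shows that $P$ annihilates no nonzero vector of $K$.

If $0\ne x\in K\cap M$, then $x=TP'x/r\in\operatorname{int}K$. So $(K\cap M)\setminus\{0\}$ is nonempty, open and closed in $M\setminus\{0\}$. The latter set is connected unless $M$ is a line. This proves (b), and also that $M$ is finite dimensional.

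Property (a) holds because $M$ meets $\Omega$, where $\varphi>0$. Property (c) holds because, by (10), $\lim_{\mathcal U}S_n$ is a positive multiple of $P$. □

**Proof of Theorem 5.1.** Take $M$ and $\mathcal U$ from Lemma 5.2. If $k=0$, then $M=\mathbb Ru$ with $u\in\operatorname{int}K$ and $Tu=\pm ru\neq0$. The minus sign would put a line in $K$. This proves (i).

We prove (ii) by induction on $k$. By (b), $m=\dim M\le k$. We first show that $M$ lies in a $k$-dimensional subspace of $K$.

The image under $T$ of a $k$-dimensional subspace of $K$ is a $k$-dimensional subspace $L$ with $L\setminus\{0\}\subseteq\operatorname{int}K$. Let $e_1,\dots,e_k$ be a basis of $L$. By (c), $M$ has a basis $u_i=\lim_{\mathcal U}S_nb_n^i$, $i\le m$, with bounded sequences $\{b_n^i\}_n$. Set $b_n^i=0$ for $i>m$.

The unit sphere of $L$ is compact. So for small $\varepsilon>0$ and all $n$, the vectors $e_i+\varepsilon b^i_n$ span a $k$-dimensional subspace $L_n\subseteq K$. The vectors
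$$\lim\nolimits_{\mathcal U}S_n(e_i+\varepsilon b_n^i)=\lim\nolimits_{\mathcal U}S_ne_i+\varepsilon u_i\qquad(i\le m)$$
lie in $M$, and form a basis of it for all but finitely many $\varepsilon$. Fix $\varepsilon$ with both properties.

Each $S_n(L_n)\subseteq K$ has a basis $z_n^1,\dots,z_n^k$ whose image under $Q$ is orthonormal. These vectors lie in $B_V$. Their limits along $\mathcal U$ also have orthonormal images, and span a $k$-dimensional subspace $L'\subseteq K$. This subspace contains the limit of every bounded sequence $x_n\in S_n(L_n)$. Hence $M\subseteq L'$.

If $m=k$, we are done. Otherwise, consider the cone
$$K'=\{x+M:M+\mathbb Rx\subseteq K\}\subseteq V/M .$$
If $V/M$ is identified with a closed complement of $M$, then $K'$ becomes a weakly closed subcone of $K$. It is therefore finitely well-positioned. A subspace lies in $K'$ exactly when its preimage lies in $K$, so $K'$ has rank $k-m$.

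Let $x+M\in K'$ be nonzero. Then $T(M+\mathbb Rx)=M+\mathbb RTx$ has dimension $m+1$, and its unit sphere lies in $\operatorname{int}K$. Hence $M+\mathbb Rx'\subseteq K$ for all $x'$ near $Tx$. So the operator induced by $T$ is strongly positive on $K'$.

By induction, $K'$ contains an invariant subspace of dimension $k-m$. Its preimage is a $k$-dimensional invariant subspace of $K$. It contains $M$, so the spectral radius on it is $r$. □

**Example 5.3.** Reflexivity cannot be omitted. Let $V=\mathbb R\times c_0$ and $K=\{(t,x):\|x\|\le t\}$. With $a_n=3^{-n}$ for $n\geq1$, set
$$T(t,x)=\big(t,(a_nt+(1-2a_n)x_n)_n\big).$$
The cone is closed, convex and well-positioned, and $T$ is strongly positive on it. An eigenvector in $K$ would have $x_n=t/2>0$ for all $n$, which is impossible in $c_0$. □

## 6. Applications

### 6.1. Orbits and Semigroups

In the next statement, the closed span of the empty set is $\{0\}$.

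**Theorem 6.1.** *Let $T$ be a bounded operator on a complex Hilbert space, and suppose that $T^nx\ne0$ for all $n$. Then some subsequence of $u_n=T^nx/\|T^nx\|$ converges weakly to a vector in the closed span of the eigenvectors whose eigenvalues have modulus $r(T,x)$. In particular, if there is no such eigenvalue, $\{u_n\}$ has a weakly null subsequence.*

**Proof.** The orbit spans a separable subspace, whose bounded sets are weakly metrizable. If $0$ lies in the weak closure of $\{u_n\}$, a subsequence converges weakly to $0$ and we are done.

Otherwise, by Lemmas 2.1 and 2.2, the weak closure of the cone generated by the orbit lies in some $K_Q$ and is preserved by $T$. Take the eigenmeasure of Lemma 3.2 and a point $w$ of its support. By Lemma 3.5, $w$ belongs to the closed span in question. Along a subsequence we have $\omega_n\rightharpoonup w$ and $\|\omega_n\|\to a\ge1/\|Q\|$. Then $u_n\rightharpoonup w/a$ along that subsequence. □

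**Corollary 6.2.** *Let $\{T_t\}_{t\geq0}$ be a strongly continuous semigroup on a complex Hilbert space whose generator has no eigenvalue. If $T_tx\ne0$ for all $t$, there are $t_n\to\infty$ such that $T_{t_n}x/\|T_{t_n}x\|\rightharpoonup0$.*

**Proof.** The normalized trajectory is separable, and is norm compact over compact time intervals. If the conclusion fails, its weak closure therefore misses $0$. By Lemma 2.1 and Theorem 3.1, the operators $T_t$ have a common eigenvector. On the complex line that it spans, the semigroup has the form $e^{\lambda t}$. So $\lambda$ is an eigenvalue of the generator, a contradiction. □

### 6.2. Boundedness and Minima

Recall that the asymptotic cone $C_\infty$ consists of the weak limits of sequences $x_n/t_n$ with $x_n\in C$ and $t_n\to\infty$. By [18, Corollary 3.8], a nonempty finitely well-positioned subset of a reflexive space is bounded exactly when $C_\infty=\{0\}$. For invariant sets, fewer directions need to be tested.

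Let $H$ be a real Hilbert space. Let $F:H\to H$ be a map, not necessarily continuous, such that $\|F(x)-Tx\|/\|x\|\to0$ as $\|x\|\to\infty$ for some bounded operator $T$. Denote by $H_T$ the closed span of the $T$-invariant subspaces of dimension one or two.

**Proposition 6.3.** *A nonempty finitely well-positioned set $C\subseteq H$ with $F(C)\subseteq C$ is bounded if and only if $C_\infty\cap H_T=\{0\}$.*

**Proof.** Necessity is clear. Let $C$ be unbounded. By [18, Proposition 2.1(i)-(ii) and Theorem 3.6], $C_\infty$ is generated by a nonempty weakly compact set that misses the origin. It is thus nontrivial and weakly closed. It is finitely well-positioned by [18, Remark 2.3].

If $x_n/t_n\rightharpoonup d\ne0$ with $x_n\in C$ and $t_n\to\infty$, then $\|x_n\|\to\infty$ and $F(x_n)/t_n\rightharpoonup Td$. Hence $T$ preserves $C_\infty$. Apply Theorem 3.1(ii) in the complexification of $H$. Some nonzero $d\in C_\infty$ lies in the closed span of the complex eigenvectors of $T$. Taking real parts gives $d\in H_T$. □

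**Corollary 6.4.** *Let $f:H\to(-\infty,\infty]$ be sequentially weakly lower semicontinuous, with $f\circ F\le f$. Suppose that a sublevel set $C=(f\le\lambda)$ is nonempty and finitely well-positioned. If $C_\infty\cap H_T=\{0\}$, then $f$ attains its minimum. This last condition holds whenever $T$ has no invariant line or plane.*

**Proof.** Since $F(C)\subseteq C$, Proposition 6.3 shows that $C$ is bounded. A minimizing sequence in $C$ then has a weakly convergent subsequence, whose limit is a minimizer. □
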